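# On the Weight Norms Needed for Sparse Inverse Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Norm-based generalization bounds for neural sparse recovery involve the product Π of the Frobenius norms of the weight matrices and the Lipschitz constant $L$ of the sensing matrix on sparse vectors. This paper determines how small $L\Pi$ can be when the $k$-sparse vectors in the unit ball of $\mathbb R^N$ are recovered to a small constant error from at most $N/2$ measurements. The networks have element-wise 1-Lipschitz activations and an affine output layer. For every sensing matrix, depth and width, $L\Pi\ge\min\{N,k\sqrt N\}/16$. One hidden ReLU layer attains this bound up to logarithmic factors, using a suitable matrix with $k\,\mathrm{polylog}\,N$ rows. For one hidden layer, we also show that small norms and few measurements together limit the tolerable noise.**

## I. Introduction

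Many inverse problems are described by the linear model

$$y=Ax+e, \tag{1}$$

where $A\in\mathbb R^{n\times N}$ is known, the noise obeys $\|e\|\le\eta$, and the signal belongs to

$$\mathcal X=\{x\in\mathbb R^N:\|x\|_0\le k,\ \|x\|\le1\}.$$

Classical methods, such as Basis Pursuit Denoise (BPDN), estimate $x$ by optimization [2]. A more recent approach is to train a deep neural network (DNN) to map $y$ to $x$.

Amjad, Sokolić and Rodrigues [1] bound the generalization error of such a network by

$$(1+\Pi)(L\delta+2\eta)+\text{a sampling term},\qquad \Pi=\prod_{l=1}^d\|W_l\|_F. \tag{2}$$

Here $W_l$ are the weight matrices, $L$ is the Lipschitz constant of $A$ on $\mathcal X$, and $\delta$ is a covering scale. They impose $\Pi\le1$ to obtain $4\eta+o(1)$. They then suggest that depth may help, and that a DNN may reach the noise level beyond the range of the coherence guarantee for BPDN. This presumes that a network with small Π can fit the data. The same product governs sharper generalization bounds [3], so two questions arise:

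- *How small can $L\Pi$ be for a network that actually recovers sparse vectors?*
- *Can such a network tolerate noise beyond the coherence threshold?*

Earlier work gives partial information. Bamberger, Heckel and Krahmer [4] show that ReLU networks need two hidden layers on the unbounded cone of sparse vectors, and that two suffice. They do not bound the weights. Jacot [5] bounds a Schatten quasi-norm of the Jacobian in terms of the weights. For exact recovery this yields $L\Pi\ge k^{d/2}$, which does not depend on $N$ and does not cover approximate recovery. Súkeník, Lampert and Mondelli [6] show that low-rank features can lower the norm needed to produce one-hot outputs, a problem related to $k=1$. The standard thresholding decoder has $L\Pi=O(N)$. We know of no earlier matching bounds.

Set

$$B=\min\{N,\;k\sqrt N\}.$$

For constant accuracy and the networks of Section II, we prove the following:

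1. Every sensing matrix with $n\le N/2$ forces $L\Pi\ge B/16$, at every depth and width. At a fixed depth $d\ge3$, the lower bound is of order $\sqrt N\,k^{(d-1)/2}$.
2. A suitable matrix with $k\,\mathrm{polylog}\,N$ rows and one hidden layer attain $B\,\mathrm{polylog}\,N$, uniformly on $\mathcal X$. For $k\ll\sqrt N$, this improves on thresholding by nearly $\sqrt N/k$.
3. Suppose $k$ is superpolylogarithmic and subpolynomial in $N$. Then one hidden layer with $L\Pi=N^{1/2+o(1)}$ tolerates relative noise $\eta/L=\min\{1,\sqrt n/k\}$ and no more, up to factors $k^{o(1)}$. This applies once $n$ is large enough for item 2.

Section II fixes the setting. Section III proves the lower bounds, Section IV gives the constructions, and Section V treats noise. Section VI concludes.

## II. Setup

We consider $d$-layer networks

$$z_0=y,\qquad z_l=\sigma_l(W_lz_{l-1}+b_l)\quad(1\le l<d),\qquad \Xi(y)=W_dz_{d-1}+b_d.$$

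Each $\sigma_l$ is element-wise and 1-Lipschitz, as are ReLU, tanh and the sigmoid. Widths and biases are unrestricted. The quantity $L\Pi$ is unchanged when $A$ is rescaled and $W_1$ is adjusted to compensate.

The affine output layer is a real restriction, because a soft threshold at the output would need only the matrix $A^T$. The notation of [1] allows an output activation, but of those listed there only tanh takes negative values. We cover that case after Theorem 2.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\circ$ is the entry-wise product, $C$ denotes absolute constants, $N\ge2$, and $\lambda=\lceil\log_2N\rceil$. For an accuracy $\varepsilon\in(0,1/4]$, the notation $\tilde O$ hides a factor $(\lambda/\varepsilon)^C$.

Let $\mu$ be the following distribution on $\mathcal X$. Choose a uniformly random $k$-subset $S$, and then a uniformly random unit vector supported on $S$. This distribution has mean zero and covariance $I/N$.

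**Definition 1** (*Accuracy*)**.** A network is *accurate* for $A$ if $\mathbb E\|\Xi(Ax+e)-x\|^2\le1/4$ for $x\sim\mu$ and some noise $e$ independent of $x$, possibly zero.

A uniform error of at most $1/2$ on $\mathcal X$ implies accuracy. When studying accurate networks we may take $e=0$, since some fixed value of $e$ does at least as well and can be absorbed into $b_1$.

We use three elementary facts. First, every $k$ columns of $A$ form a matrix of operator norm at most $L$. So for a unit vector $w$ and $v=A^Tw$,

$$\text{any $k$ entries of $v$ have norm}\le L,\quad\text{and all but the $k$ largest obey } |v_i|\le L/\sqrt k. \tag{3}$$

Second, by Cauchy–Schwarz, a network with $d=2$ can be written as

$$\Xi(y)=b+\sum_m u_m\,h_m(\langle w_m,y\rangle),\qquad \|w_m\|=1,\qquad\sum_m\|u_m\|\le\Pi, \tag{4}$$

with 1-Lipschitz scalar functions $h_m$.

Third, suppose that a random vector $r$ satisfies $\mathbb E\langle r,x\rangle=\mathbb E\|r\|^2=s\ge1/2$. If $\mathbb E\|\hat x-x\|^2\le1/4$, then

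$$\mathbb E\langle r,\hat x\rangle\ge s-\sqrt s/2\ge1/7. \tag{5}$$

Each lower bound below comes from a different choice of $r$.

## III. Norm Lower Bounds: General Case

We begin with deep networks. The proof reveals noisy copies of the hidden layers. These copies say little about $x$, but they nearly determine the output when Π is small. Conditioning on a Gaussian channel is an idea borrowed from stochastic localization [7].

**Theorem 1.** *(Price of Depth) Let $A$ be any matrix, and let an accurate network have depth $d\ge3$. For every integer $1\le j\le d-2$,*

$$L\Pi\ge\frac17\sqrt{kN}\left(\frac{k}{2j}\right)^{j/2}.$$

*Proof:* A constant estimate is not accurate, so $L\Pi>0$. Put $\kappa=k/(2j)$. We construct predictions $\hat z_l$ and numbers $m_l$ with $\mathbb E\|z_l-\hat z_l\|^2\le m_l$.

For a unit vector $w$, (3) gives

$$\mathbb E\langle w,Ax\rangle^2=\mathbb E\|(A^Tw)_S\|^2/k\le L^2/k.$$

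We may therefore take $\hat z_1=\sigma_1(b_1)$ and $m_1=L^2\|W_1\|_F^2/k$.

For $l\le j$, let $G_l$ be independent standard Gaussian vectors, and set

$$U_l=z_l+\sqrt{m_l/\kappa}\,G_l,\qquad \hat z_{l+1}=\sigma_{l+1}(W_{l+1}U_l+b_{l+1}),\qquad m_{l+1}=\|W_{l+1}\|_F^2\,m_l/\kappa.$$

For $j<l\le d-2$, obtain $\hat z_{l+1}$ by passing $\hat z_l$ through the next layer, and set $m_{l+1}=\|W_{l+1}\|_F^2m_l$. In both cases the required error bound holds because $\sigma_{l+1}$ is 1-Lipschitz.

Write $U=(U_1,\dots,U_j)$. Let $Q$ be the law under which each $U_l$, given its predecessors, is Gaussian with mean $\hat z_l$ and covariance $(m_l/\kappa)I$. This law does not depend on $x$. By the chain rule for relative entropy,

$$I(x;U)\le\mathbb E\,\mathrm{KL}(P_{U|x}\,\|\,Q)=\sum_{l\le j}\frac{\kappa\,\mathbb E\|z_l-\hat z_l\|^2}{2m_l}\le\frac k4.$$

The even moments of a coordinate on the unit sphere of $\mathbb R^k$ are at most those of $\mathcal N(0,1/k)$. Hence $\mathbb E\exp\langle t,x\rangle\le\exp(\|t\|^2/2k)$ for all $t$. Let $\bar x=\mathbb E[x\mid U]$. The Donsker–Varadhan inequality with $t=k\bar x$ gives $\mathrm{KL}(P_{x|U}\|\mu)\ge k\|\bar x\|^2/2$. Averaging over $U$ yields $\mathbb E\|\bar x\|^2\le1/2$.

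Thus (5) applies to $r=x-\bar x$. This vector is orthogonal to every square-integrable function of $U$, and $\mathbb E\,rr^T\preceq I/N$. Consequently,

$$\frac17\le\mathbb E\langle W_d^Tr,\ z_{d-1}-\hat z_{d-1}\rangle\le\frac{\|W_d\|_F}{\sqrt N}\sqrt{m_{d-1}}=\frac{L\Pi}{\sqrt{kN}\,\kappa^{j/2}}.\qquad∎$$

This proof also allows 1-Lipschitz activations that are not element-wise, such as softmax.

For $d=2$, the same argument gives only the order $\sqrt{kN}$. To do better, we show that the correlation of a single neuron with $x$ lies very close to the row space of $A$.

**Theorem 2.** *(Universal Bound) Let $A$ be any matrix with $n\le N/2$ rows. Every accurate network, of any depth and width, satisfies*

$$L\Pi\ge\frac1{16}\min\{N,\ k\sqrt N\}.$$

*Proof:* For $d\ge3$, apply Theorem 1 with $j=1$.

For $d\le2$, let $P$ be the orthogonal projection onto $\ker A$. Its rank is at least $N/2$, so (5) applies to $r=Px$. An affine network has $\mathbb E\langle Px,\Xi(Ax)\rangle=0$, which excludes $d=1$.

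Let $d=2$. Fix a 1-Lipschitz function $h$ and a unit vector $w$, and put

$$v=A^Tw,\qquad c=\mathbb E[x\,h(\langle v,x\rangle)].$$

By rotation invariance on the support,

$$\mathbb E[x\,h(\langle v,x\rangle)\mid S]=\frac{\alpha(S)}k\,v_S,\qquad \alpha(S)=\frac{k\,\mathbb E[\theta\,h(\|v_S\|\theta)]}{\|v_S\|}.$$

Here $\theta$ is a coordinate of a uniform unit vector in $\mathbb R^k$, and we set $\alpha(S)=0$ if $v_S=0$. Since $\mathbb E\theta=0$ and $\mathbb E\theta^2=1/k$, we have $|\alpha|\le1$. It follows that $c_i=v_i\alpha_i/N$, where $\alpha_i=\mathbb E[\alpha\mid i\in S]$. Write $\bar\alpha=\mathbb E\alpha$.

The covariance matrix of the indicator vector $\mathbf 1_S$ has operator norm $\frac kN\cdot\frac{N-k}{N-1}\le\frac kN$. By Cauchy–Schwarz, $\|\mathrm{Cov}(\mathbf 1_S,\alpha)\|^2\le k/N$. The entries of this vector are $(k/N)(\alpha_i-\bar\alpha)$, so

$$\sum_i(\alpha_i-\bar\alpha)^2\le N/k.$$

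Now use $Pv=0$, and separate the $k$ largest entries of $v$ from the others as in (3):

$$\|Pc\|^2\le\frac1{N^2}\sum_iv_i^2(\alpha_i-\bar\alpha)^2\le\frac1{N^2}\left(4L^2+\frac{L^2}k\cdot\frac Nk\right)\le\frac{5L^2}{B^2}.$$

Summing over the neurons in (4) gives

$$1/7\le\mathbb E\langle Px,\Xi(Ax)\rangle\le\sqrt5\,L\Pi/B,$$

and $7\sqrt5<16$. ∎

Both theorems also hold for a tanh output layer with uniform error at most $1/10$ on $\mathcal X$. To see this, let $u$ be the last pre-activation at the input $Ax/2$. Then $\|\tanh u\|\le0.6$, so $\|u-\tanh u\|\le\operatorname{artanh}(0.6)-0.6<0.1$. Hence $\|2u-x\|\le0.4$. Halving $W_1$ and doubling the last affine map therefore gives an accurate network with the same Π.

These theorems limit what (2) can certify. Suppose that $n\le N/2$, that $x\sim\mu$ with independent noise, and that the outputs lie in $\mathcal X$, as in [1]. Errors are then at most 2, so an expected loss $\mathbb E\|\Xi(y)-x\|\le1/8$ implies accuracy. For every such network, the noise term in (2) is at least $B\eta/(8L)$. In particular, once $B>16L$, the constraint $\Pi\le1$ forces an expected loss above $1/8$, regardless of the amount of training data.

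## IV. Norm Upper Bounds for Designed Measurements

For $k\ge\sqrt N$, Theorem 2 is matched by the standard thresholding argument (see [2]). We include it for completeness.

**Proposition 1.** *Let $A$ have restricted isometry constant $\delta_{2k}\le\varepsilon/3$. For each $\eta\ge0$, some ReLU network with $d=2$ and $L\Pi\le3N$ has error at most $\varepsilon+5\eta$ for all $x\in\mathcal X$ and $\|e\|\le\eta$.*

*Proof:* Any $k$ entries of $A^Ty-x$ have norm at most $s=\varepsilon/3+2\eta$. Soft-threshold $A^Ty$ at $s/\sqrt k$. The error on the support is at most $2s$. Fewer than $k$ other entries survive, and together they have norm at most $s$. The total error is at most $\sqrt5\,s$. Using two ReLUs per coordinate gives $\Pi\le2N\sqrt{1+\varepsilon/3}$, while $L\le\sqrt{1+\varepsilon/3}$. ∎

Such matrices exist with $\tilde O(k)$ rows [2]. Smaller $k$ requires a different design.

**Theorem 3.** *(Construction) Let $1\le R\le k\le N$ and $0<\varepsilon\le1/4$. There are a matrix $A$ and a ReLU network with $d=2$ such that*

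$$n=\tilde O(kR),\qquad L\le1,\qquad\Pi=\tilde O(k\sqrt N),$$

*and, for all $x\in\mathcal X$ and $\|e\|\le1$,*

$$\|\Xi(Ax+e)-x\|\le\varepsilon+\tilde O\big(\sqrt{k/R}\big)\,\|e\|.$$

The matrix uses random cells, bit tests and dyadic scales, as in sublinear-time sketching [8], [9]. Sketches were previously combined with shallow networks in [10]. The saving in norm comes from the decoder. It identifies an index through its Walsh characters, so that each neuron serves all the outputs in a cell. A cell $D$ then costs about $\sqrt{|D|}$, whereas a separate detector for each index costs about $|D|$.

We say that a map has *cost at most $K$* if, on every compact set, it is a uniform limit of finite sums

$$b+\sum_mu_m(\langle w_m,\cdot\rangle+b_m)_+\qquad\text{with}\qquad\sum_m\|u_m\|\|w_m\|\le K.$$

This is a form of the vector-valued variation norm, which is known to favour shared neurons [11]. Rescaling each neuron so that $\|u_m\|=\|w_m\|$ turns such a sum into a network with $\Pi\le K$. Cost is subadditive. Composing with a linear map on either side multiplies it by at most the operator norm of that map.

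The first lemma is a standard consequence of Radon inversion [12].

**Lemma 1.** *Every smooth, compactly supported $F:\mathbb R^2\to\mathbb R$ has finite cost.*

*Proof:* Let $w_\theta=(\cos\theta,\sin\theta)$. Fourier inversion in polar coordinates gives

$$F(z)=\int_0^\pi f_\theta(\langle w_\theta,z\rangle)\,d\theta,\qquad f_\theta(t)=\frac1{4\pi^2}\int_{\mathbb R}|s|\,\hat F(sw_\theta)\exp(\mathrm ist)\,ds.$$

The functions $f_\theta$ are real, and their first two derivatives are uniformly bounded. The function $|s|^3\hat F(sw_\theta)$ is $C^2$ in $s$, and it decays rapidly together with its two derivatives. Integrating by parts twice gives $|f_\theta''(t)|\le C_F/(1+t^2)$.

For $|t|\le\rho$,

$$f_\theta(t)=f_\theta(-\rho)+f_\theta'(-\rho)(t+\rho)_++\int_{-\rho}^\rho f_\theta''(b)(t-b)_+\,db.$$

The total mass of the ReLU coefficients is bounded independently of $\rho$ and $\theta$. Riemann sums in $b$ and $\theta$ complete the proof. ∎

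Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. Define

$$\psi(t)=t\,(\chi(t)-\chi(2t)),\qquad\psi_a(t)=a\,\psi(t/a).$$

The function $\psi_a$ is odd, is bounded by $2a$, and vanishes for $|t|\le a/2$. It acts on vectors entry-wise.

Let $\beta'(i)\in\{0,1\}^\lambda$ be the binary expansion of $i-1$, and let $\beta(i)=(1,\beta'(i))$. We write $u=(u_0,u')$ for vectors in $\mathbb R^{1+\lambda}$, and $\mathbf 1_i$ for the $i$-th basis vector of $\mathbb R^N$.

**Lemma 2.** *(Cell Decoder) There is $\Lambda=C\lambda^2\ge2$ such that, for each $a>0$, some map $g_a:\mathbb R^{1+\lambda}\to\mathbb R^N$ has the following properties.*

1. *$g_a(t\beta(i))=\psi_a(t)\mathbf 1_i$ for all $t$ and $i$.*
2. *$g_a$ is $\Lambda$-Lipschitz, $\|g_a\|\le\Lambda a$, and $g_a(u)=0$ whenever $|u_0|\le a/2$.*
3. *The restriction of $g_a$ to any set $D$ of output coordinates has cost at most $\Lambda\sqrt{|D|}$.*

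*Proof:* Put $F(t,s)=\psi(t)\chi(4s)$ and

$$F_a(t,s)=a\sum_{m=0}^\lambda(-1)^mF\Big(\frac ta,\frac{s-mt}a\Big).$$

If $\psi_a(t)\ne0$, then $|t|/a>1/2$. At $s=mt$, only the $m$-th term can therefore be nonzero. Thus $F_a(t,mt)=(-1)^m\psi_a(t)$ for $m=0,\dots,\lambda$. Define

$$g_a(u)_i=2^{-\lambda}\sum_{\omega\in\{0,1\}^\lambda}(-1)^{\langle\omega,\beta'(i)\rangle}F_a(u_0,\langle\omega,u'\rangle).$$

Property 1 follows from the orthogonality of Walsh characters.

The linear map $u\mapsto(u_0,\langle\omega,u'\rangle-mu_0)$ has norm at most $3\lambda$. Hence each function $u\mapsto F_a(u_0,\langle\omega,u'\rangle)$ is bounded by $C\lambda a$ and is $C\lambda^2$-Lipschitz. It vanishes for $|u_0|\le a/2$, and by Lemma 1 it has cost at most $C\lambda^2$.

Bessel's inequality for the characters now gives property 2. For property 3, the restricted map is an average of these scalar functions multiplied by sign vectors of norm $\sqrt{|D|}$. ∎

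The next lemma shows that a random cell is decoded well on average.

**Lemma 3.** *(Random Cell) Let $0<\gamma\le1/2$, $0<a\le1$ and $p=\gamma^6a^2$. Let $\xi\in\{0,\pm1\}^N$ have independent entries, equal to each of $\pm1$ with probability $p/2$. For $\|x\|\le1$, put*

$$u(x)=\sum_i\xi_ix_i\beta(i),\qquad Z(x)=\frac1p\big\|\xi\circ g_a(u(x))-\xi\circ\xi\circ\psi_a(x)\big\|^2.$$

*Then $\mathbb EZ(x)\le C\lambda\Lambda^2\gamma^2$, and $Z(x)$ has sub-exponential norm at most $C\Lambda^2\gamma^{-6}$.*

*Proof:* The set $H=\{i:|x_i|>\gamma a\}$ contains the support of $\psi_a(x)$ and has at most $(\gamma a)^{-2}$ elements. Let $\ell=|H\cap\operatorname{supp}\xi|$. Then

$$\mathbb E\ell\le\gamma^4,\qquad\mathbb E\,\ell(\ell-1)\le\gamma^8,\qquad\mathbb E\exp(\ell)\le2.$$

We always have

$$pZ\le2\Lambda^2a^2+8a^2\ell, \tag{6}$$

which gives the sub-exponential bound.

The vector $\nu=\sum_{i\notin H}\xi_ix_i\beta(i)$ is independent of $\ell$. It satisfies

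$$\mathbb E\|\nu\|^2\le(\lambda+1)p,\qquad\mathbb E\nu_0^4\le3p^2+p\gamma^2a^2\le4p\gamma^2a^2.$$

We split $\mathbb EZ$ into three parts.

- If $\ell=0$, then $pZ\le\Lambda^2a^2\,\mathbf 1\{|\nu_0|>a/2\}\le16\Lambda^2\nu_0^4/a^2$. This contributes at most $64\Lambda^2\gamma^2$.
- If $\ell=1$, then $u(x)=\xi_ix_i\beta(i)+\nu$ for some $i\in H$. Lemma 2 and the oddness of $\psi_a$ give $pZ\le\Lambda^2\|\nu\|^2$. This contributes at most $(\lambda+1)\Lambda^2\gamma^4$.
- If $\ell\ge2$, then (6) gives $pZ\le3\Lambda^2a^2\ell(\ell-1)$. This contributes at most $3\Lambda^2\gamma^2$. ∎

*Proof of Theorem 3:* Let $J=\lceil\log_2(4\sqrt k/\varepsilon)\rceil$, and let $a$ range over $1,2^{-1},\dots,2^{-J}$. For $|t|\le1$, the sum $\sum_a\psi_a(t)$ telescopes to $t-t\chi(2^{J+1}t)$. Hence

$$\Big\|\sum_a\psi_a(x)-x\Big\|\le2^{-J}\sqrt k\le\varepsilon/4\qquad(x\in\mathcal X). \tag{7}$$

Put $\tau=\varepsilon/(8(J+1))$. Choose $\gamma$ with $1/\gamma=\tilde O(1)$ so that Lemma 3 gives $\mathbb EZ\le\tau^2$. The probabilities $p_a=\gamma^6a^2$ satisfy $1/p_a=\tilde O(k)$.

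Let $T=\lceil\Gamma kR\rceil$, where $\Gamma\ge1$ will be chosen last. For each $a$, draw $T$ independent cells $\xi^{a,t}$ with parameter $p_a$, and let $\Phi_a$ be the matrix with these rows. Write $u^{a,t}$ and $Z^{a,t}$ for the corresponding quantities in Lemma 3. We require three events at every scale.

*(a) Norm on sparse vectors.* For a fixed unit vector $x$, the quantity $\|\Phi_ax\|$ is a convex 1-Lipschitz function of independent entries in $[-1,1]$. Its mean is at most $\sqrt{p_aT}$. Such a function exceeds its mean by $s$ with probability at most $\exp(-s^2/8)$ [13, Thm. 6.10].

Take $1/2$-nets of the unit spheres on all supports of size $\min\{2k,N\}$, with at most $(5N)^{2k}$ points in total. Choose $s^2=16k\log(5N)+8\log(10(J+1))$. With probability at least $0.9$, for every $a$ and every $2k$-sparse $x$,

$$\|\Phi_ax\|\le2\big(\sqrt{p_aT}+s\big)\|x\|\le K\sqrt{p_aT}\,\|x\|.$$

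Because $T\ge kR$, we can take $K=\tilde O(\sqrt{k/R})$ independently of Γ. Set

$$L_0=K\sqrt{(J+1)(\lambda+1)},\qquad K_1=2(J+1)\Lambda L_0.$$

*(b) Degrees.* Every index lies in the supports of between $p_aT/2$ and $2p_aT$ cells of scale $a$. By Chernoff's bound, this fails at a given scale with probability at most $2N\exp(-p_aT/8)$.

*(c) Cell errors.* Fix an $\varepsilon/(4K_1+4)$-net of $\mathcal X$, contained in $\mathcal X$, whose cardinality has logarithm $\tilde O(k)$. We require $T^{-1}\sum_tZ^{a,t}(x)\le2\tau^2$ at every net point. By Lemma 3 and Bernstein's inequality, each such condition fails with probability at most $2\exp(-T/\tilde O(1))$.

A sufficiently large $\Gamma=\tilde O(1)$ makes (a)–(c) hold together with positive probability. Fix such a realization.

Define $A$ in blocks of $1+\lambda$ rows by

$$(Ax)^{a,t}=\frac{u^{a,t}(x)}{L_0\sqrt{p_aT}}.$$

It has $(J+1)(\lambda+1)T=\tilde O(kR)$ rows. Each coordinate of $\beta$ multiplies $x$ by a zero–one mask, so (a) gives $L\le1$.

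Let $\Delta_a$ be the diagonal matrix of the degrees in (b), and define

$$\Psi=\sum_a\Psi_a,\qquad\Psi_a(y)=\Delta_a^{-1}\sum_t\xi^{a,t}\circ g_a\big(L_0\sqrt{p_aT}\,y^{a,t}\big).$$

For any vectors $f_t$ supported on $D_{a,t}=\operatorname{supp}\xi^{a,t}$, Cauchy–Schwarz in each coordinate gives

$$\Big\|\Delta_a^{-1}\sum_tf_t\Big\|^2\le\frac2{p_aT}\sum_t\|f_t\|^2. \tag{8}$$

By (8), each $\Psi_a$ is $\sqrt2\Lambda L_0$-Lipschitz. Hence Ψ is $K_1$-Lipschitz.

We also have $\psi_a(x)=\Delta_a^{-1}\sum_t\xi^{a,t}\circ\xi^{a,t}\circ\psi_a(x)$. So (8) and (c) give $\|\Psi_a(Ax)-\psi_a(x)\|\le2\tau$ on the net. Together with (7), this bounds the error of Ψ on the net by $\varepsilon/2$. The Lipschitz bound then gives

$$\|\Psi(Ax+e)-x\|\le3\varepsilon/4+K_1\|e\|\qquad(x\in\mathcal X).$$

Finally, (b) implies $\sum_t|D_{a,t}|\le2p_aTN$. By Lemma 2 and Cauchy–Schwarz, $\Psi_a$ has cost at most

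$$\frac{2\Lambda L_0}{\sqrt{p_aT}}\sum_t\sqrt{|D_{a,t}|}\le2\Lambda L_0\sqrt{2TN}=\tilde O\big(\sqrt{k/R}\cdot\sqrt{kRN}\big)=\tilde O(k\sqrt N).$$

Sum over the $J+1$ scales. Take Ξ to be a finite network of this cost that is within $\varepsilon/4$ of Ψ on $\{\|y\|\le2\}$. ∎

Theorem 2, Proposition 1 and Theorem 3 with $R=1$ together answer our first question.

**Corollary 1.** *(Optimal Norm) Fix $\varepsilon\le1/4$. There is $n_0=\tilde O(k)$ with the following property. If $N\ge2n_0$, consider all matrices with at most $N/2$ rows, and all networks with noiseless error at most $\varepsilon$ on $\mathcal X$. Over these pairs,*

$$B/16\le\inf L\Pi\le\tilde O(B).$$

*The upper bound is attained with at most $n_0$ rows and one hidden ReLU layer. For $k\ge\sqrt N$, it can be replaced by $3N$.*

The bound in Theorem 1 is also nearly attained. On bounded inputs, a ReLU layer with large biases copies $y$, up to a shift, at Frobenius norm $\sqrt n$. Prepending such layers to the network with $R=1$ gives $L\Pi=\tilde O(\sqrt N\,k^{d/2})$ at each fixed depth $d$. This is within $\tilde O(\sqrt k)$ of Theorem 1.

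## V. Norm Bounds for Noisy Inverse Problems

Theorem 3 amplifies noise by about $\sqrt{k/R}\approx k/\sqrt n$. We now show that a shallow network of small norm cannot substantially improve on this, whatever the sensing matrix.

**Theorem 4.** *(Price of Stability) Let $A$ be any matrix and $\eta>0$. Suppose that a network with $d=2$ has error at most $1/2$ for all $x\in\mathcal X$ and $\|e\|\le\eta$. For every integer $q\ge1$ with $2k(n+1)^q\le N$,*

$$L\Pi\ge\frac1{14}\sqrt{kN}\left(\frac{\eta\,k}{4L\sqrt n}\right)^q.$$

*Proof:* We have $n\ge k$, since otherwise two opposite unit vectors of $\mathcal X$ lie in $\ker A$. Put $M=\lfloor N/k\rfloor$ and $N'=kM$. Then $N'\ge N/2$ and $N'\ge2k(n+1)^q\ge k^{q+1}$.

Keep only $N'$ coordinates, and divide them into $k$ blocks of size $M$. Independently in each block, let $x$ have one uniformly placed entry $\pm1/\sqrt k$ with a uniform sign. Then $x$ has mean zero and covariance $I/N'$.

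Let $a_i$ denote the columns of $A$. Let $V\subset\mathbb R^{N'}$ consist of the vectors whose $i$-th entry is a polynomial in $a_i$ of degree at most $q$, with one polynomial for each block. Then

$$\dim V\le k(n+1)^q\le N'/2.$$

Let $P$ be the orthogonal projection onto $V^\perp$. Inequality (5) applies to $r=Px$.

Take $e=(\eta/q)(\zeta_1+\dots+\zeta_q)$, where the $\zeta_m$ are independent and uniform in the unit ball of $\mathbb R^n$. By convexity, the averaged decoder $\tilde\Xi(y)=\mathbb E_e\,\Xi(y+e)$ has noiseless error at most $1/2$ on $\mathcal X$. It has the form (4), with each $h$ replaced by

$$\tilde h(t)=\mathbb E\,h(t+\langle w,e\rangle).$$

The density of $\langle w,\zeta_1\rangle$ is unimodal. Its maximum is the ratio of the volumes of the unit balls in dimensions $n-1$ and $n$, which is at most $\sqrt{(n+1)/(2\pi)}$. Its total variation is therefore at most $\sqrt{n+1}$. Placing one derivative on each convolution factor shows that $\tilde h^{(q)}$ is Lipschitz with constant $(q\sqrt{n+1}/\eta)^q$.

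Since $q^q/(q+1)!\le\exp(q)$, the degree-$q$ Taylor remainder of $\tilde h$ for an increment $t$ is at most

$$\Theta^q|t|^{q+1},\qquad\Theta=4\sqrt n/\eta.$$

Put $v=A^Tw$ and $c=\mathbb E[x\,\tilde h(\langle v,x\rangle)]$. For an index $i$ in a given block, let $Y$ be the contribution of the other blocks to $\langle v,x\rangle$. Then

$$c_i=\frac1{2M\sqrt k}\,\mathbb E\Big[\tilde h\big(Y+v_i/\sqrt k\big)-\tilde h\big(Y-v_i/\sqrt k\big)\Big].$$

Expand around $Y$. The expected Taylor polynomial has degree at most $q$ in $v_i=\langle w,a_i\rangle$, and its coefficients depend only on the block. These polynomials therefore define a vector in $V$. The remainder in coordinate $i$ is at most $|v_i|^{q+1}(\Theta/\sqrt k)^q/N'$.

By (3),

$$\sum_i|v_i|^{2q+2}\le L^{2q+2}\Big(1+\frac{N'}{k^{q+1}}\Big)\le\frac{2L^{2q+2}N'}{k^{q+1}}.$$

It follows that

$$\|Pc\|\le\frac{\sqrt2\,L}{\sqrt{kN'}}\Big(\frac{L\Theta}k\Big)^q\le\frac{2L}{\sqrt{kN}}\Big(\frac{L\Theta}k\Big)^q.$$

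Summing over the neurons and applying (5) to $\tilde\Xi(Ax)$ proves the claim. ∎

**Corollary 2.** *(Noise Threshold) Let $N\to\infty$, with $k=N^{o(1)}$ and $\log N=k^{o(1)}$, and fix $\alpha\in[1,2]$. Consider matrices with $n\le k^{\alpha+o(1)}$ rows, and networks with $d=2$ whose error is at most $1/2$ for all $x\in\mathcal X$ and $\|e\|\le\eta$.*

1. *Subject to $L\Pi\le N^{1/2+o(1)}$, the largest achievable relative noise level is $\eta/L=k^{\alpha/2-1+o(1)}$.*
2. *If $\eta/L\ge k^{-o(1)}$, then $L\Pi\ge N^{1/\alpha-o(1)}$.*

*Proof:* Achievability in part 1 is Theorem 3 with $R=k^{\alpha-1}$ and $\varepsilon=1/4$.

For the converses, Theorem 4 applies with $q=(1/\alpha-o(1))\log N/\log k$. Suppose that $\eta/L\ge k^{\alpha/2-1+s-o(1)}$ along a subsequence, for a fixed $s\ge0$. Then $L\Pi\ge N^{1/2+s/\alpha-o(1)}$ along that subsequence. Any $s>0$ contradicts the constraint in part 1. The choice $s=1-\alpha/2$ gives part 2. ∎

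We close by comparing with BPDN. The guarantee quoted in [1] needs mutual coherence $O(1/k)$. For $N\ge2n$, the Welch bound [2] then requires $n=\Omega(k^2)$.

Corollary 2 finds the same threshold for shallow networks of near-minimal norm. They can recover sparse vectors from far fewer than $k^2$ measurements, but they tolerate relative noise $k^{-o(1)}$ only when $n\ge k^{2-o(1)}$. With $n=k^{1+o(1)}$, that noise level forces $L\Pi\ge N^{1-o(1)}$. In this regime, plain thresholding is essentially optimal among shallow networks.

## VI. Conclusions

For constant-accuracy recovery from at most $N/2$ measurements, the best value of $L\Pi$ over all sensing matrices and all networks of Section II is $\min\{N,k\sqrt N\}$, up to logarithmic factors. One hidden layer attains it. No choice of architecture or regularization within this class can therefore make the coefficient of $\eta/L$ in (2) independent of the dimensions.

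Three questions remain open. We have not determined the logarithmic factors or the dependence on $\varepsilon$. At a prescribed depth $d\ge3$, our bounds differ by $\tilde O(\sqrt k)$. Finally, the noise threshold is proved only for one hidden layer, and deeper networks might cross it.
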